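# A *Snail*'s Pace in the Markovian World: How Slowly a No-Regret Gain Can Move

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how slowly the gain of an online controller can change. The environment is a fully observed linear system with nondegenerate Gaussian noise, quadratic loss, a known input matrix and an unknown stabilizable state matrix $A$. The critical step size at time $t$ is $\kappa\sqrt{\log\log t/(2t^3)}$, with $\kappa$ explicit. For every controller and almost every $A$, steps that eventually obey this bound with a smaller constant force linear regret. For every stabilizable $A$, an algorithm called *Snail* eventually obeys it with constant $\kappa+\varepsilon$ and has logarithmic regret, without a stable policy as input. The exact trade-off between regret and weighted mean-square movement is also derived, again for almost every $A$. All results are asymptotic and hold almost surely; no bound on the transient is claimed.

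## 1 Introduction

*"Will you walk a little faster?" said a whiting to a snail. - Lewis Carroll*

The algorithm *Alice* of Zhao and Sun (2019) controls a linear system whose input matrix is known, with no training phase and no stable initial policy. She penalizes changes of her gain, and her analysis under noise rests on the size of those changes. Their Theorems 3 and 4 bound the change at time $t$ by a ratio whose denominator is a sum of $t$ terms. Their closing corollary treats this ratio as $O(1/t)$ and proposes its smallness as a sufficient condition for no regret.

How far can the rate $1/t$ be improved? A gain that moves too slowly eventually commits to a wrong limit. This paper locates the boundary, including its constant, over all controllers.

**Related Work:** With a known input matrix and a given stabilizing gain, Cassel et al. (2020) obtain expected regret $O(\log^2T)$, and Jedra and Proutiere (2021) obtain $O(\log T)$. Lai (1986) studies the optimal constant of $\log T$ in stochastic regression models, and Liu (2026) characterizes when the logarithmic rate is locally minimax. These works place no limit on the speed of the gain. Certainty equivalence moves it by order $1/t$ when updated at every step, and by order $t^{-1/2}$ at the ends of doubling epochs.

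Simchowitz (2020) proves a trade-off between regret and total movement for adversarial losses. Nguyen (2026) studies Bayesian efficiency under lifetime adjustment costs and finds the order of the number of revisions. Han et al. (2026) bound the number of bits that adaptive control must transmit. To our knowledge, no lower bound on the step size of a no-regret gain was known.

The closest statistical results say that no estimator beats the law of the iterated logarithm (Kirichenko and Grünwald, 2020; Duchi and Haque, 2024). They go back to the sequential tests of Farrell (1964). Those estimation bounds concern independent data and are tight up to constant factors. Theorem 1 gives the exact constant in the present closed-loop model, in every norm.

**Major Contributions:** Under Assumptions 1–3 below, the following hold almost surely.

1) For every controller and almost every $A$, a gain slower than the critical speed by a constant factor has linear regret (Theorem 1).

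2) For every stabilizable $A$, *Snail* comes within any prescribed $\varepsilon$ of the critical constant and has regret $(c_*+o(1))\log T$ (Theorem 2). For almost every $A$, no controller with steps of this order has a smaller regret constant (Theorem 3).

3) For almost every $A$, a finite regret constant $R$ and a finite mean-square movement constant $V$ satisfy $R^2\le4V(R-c_*)$. A squared version of *Alice*'s penalty attains the whole efficient frontier (Theorems 3 and 4).

## 2 Preliminaries

The environment and the action are
$$x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad u_t=K_tx_t,$$
with $x_t\in\mathbb R^n$ and $K_t\in\mathbb R^{m\times n}$. For $\eta,\beta>0$, the loss and the regret are
$$f_t=\tfrac\eta2\|x_t\|^2+\tfrac\beta2\|u_{t-1}\|^2,\qquad \mathrm{Reg}_T=\sum_{t=1}^T(f_t-f_t^*).$$
Here $f_t^*$ and $x_t^*$ are the loss and state of the Linear Quadratic Regulator (LQR), run from $x_0$ on the same noise.

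**Assumption 1**: The state is observed exactly, $x_0$ is fixed, and the $w_t$ are i.i.d. $\mathcal N(0,W)$ with $W\succ0$.

**Assumption 2**: $B$ is known, and $A$ lies in the open set $\mathcal S$ of matrices for which $(A,B)$ is stabilizable.

**Assumption 3**: $K_t$ is a measurable function of $x_0,\dots,x_t$ and an independent random seed, which together generate $\mathcal F_t$. The function may depend on $B,W,\eta,\beta$, but not on $A$.

Write $\|\cdot\|$ for the Euclidean or Frobenius norm. Fix any norm $|\cdot|$ on gains, with dual norm $|\cdot|_*$. The choice $|K|=\|BK\|_2$ of Zhao and Sun, with the spectral norm, is allowed when $B$ has full column rank. Put
$$\zeta_t=|K_{t+1}-K_t|,\qquad \psi_t=\sqrt{\frac{\log\log t}{2t^3}},\qquad \varphi_t=\sqrt{\frac{2\log\log t}{t}}\sim\sum_{s\ge t}\psi_s .$$

Let $P$ be the stabilizing Riccati solution for the weights $\frac\eta2I$ and $\frac\beta2I$, and set
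$$\Psi=\tfrac\beta2I+B^{\rm T}PB,\quad K^*=-\Psi^{-1}B^{\rm T}PA,\quad F=A+BK^*,\quad \Sigma=F\Sigma F^{\rm T}+W.$$
The map $A\mapsto K^*(A)$ is smooth on $\mathcal S$. Let $J_A$ be its derivative, and set both to zero off $\mathcal S$. For an $n\times n$ matrix $Z$ and a gain $D$, define
$$\Lambda Z=J_A[W^{1/2}Z\Sigma^{-1/2}],\qquad \|D\|_H^2=\operatorname{tr}(D^{\rm T}\Psi D\Sigma).$$
The two constants of this paper are
$$\kappa=\max_{\|Z\|\le1}|\Lambda Z|,\qquad c_*=\mathbb E\|\Lambda Z\|_H^2\quad(Z\text{ standard Gaussian}).$$
They are continuous in $(A,W)$ and positive exactly when $J_A\ne0$. With $C=\Lambda\Lambda^*$, duality gives $\kappa^2=\max_{|\ell|_*\le1}\langle\ell,C\ell\rangle$.

"Almost every $A$" refers to Lebesgue measure on $\mathcal S$. An exceptional set is unavoidable, since a constant gain may happen to be optimal. Constants in $O(\cdot)$ may depend on the run.

## 3 *Snail*

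*Snail* computes a least-squares model and calls its LQR gain the *leader* $M_t$:
$$G_t=I+\sum_{s<t}x_sx_s^{\rm T},\qquad \hat A_t=\sum_{s<t}(x_{s+1}-Bu_s)x_s^{\rm T}G_t^{-1},\qquad M_t=K^*(\hat A_t).$$
Let $\hat W_t$ be the average outer product of the residuals $x_{s+1}-Bu_s-\hat A_tx_s$, $s<t$. Let $\hat\kappa_t=\kappa(\hat A_t,\hat W_t)$, or zero if this is undefined.

With $\Delta_t=M_t-K_{t-1}$, *Snail* follows the leader by
$$K_t=K_{t-1}+\theta_t\Delta_t,\tag{1}$$
using one of two rules.

- **Speed rule** ($\varepsilon>0$). If $|\Delta_t|>(\hat\kappa_t+\varepsilon/2)\varphi_t$, it *jumps*: $\theta_t=1$. Otherwise $\theta_t=\min\{1,(\hat\kappa_t+\varepsilon)\psi_t/|\Delta_t|\}$.
- **Momentum rule** ($k\ge1$). If $|\Delta_t|>t^{-2/5}$, it jumps. Otherwise $\theta_t=\min\{1,k/t\}$.

A search replaces the stable initial policy. Let $\Gamma_1,\Gamma_2,\dots$ list every rational gain infinitely often, and let $\rho_t=e+\sum_{s\le t}\|x_s\|^2+\sum_{s<t}\|u_s\|^2$.

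```
Snail(B, η, β, rule)
mode = search, j = 1, τ = 0
For t = 0, 1, 2, ...:
  Observe x_t
  If mode = follow:
    If ρ_t ≤ t³: choose K_t by (1)
    Else: mode = search, j = j+1, τ = t
  Else if t ≥ 3 and ρ_t ≤ t²: mode = follow, K_t = M_t
  Else if ρ_t > j(ρ_τ + t): j = j+1, τ = t
  If mode = search: K_t = Γ_j
  Take the action u_t = K_t x_t
End For
```

**Remark 1.** The search through a dense list is the idea of Mårtensson (1985). The hysteresis between two modes, and the lower bound on $G_t$ in Lemma 4.4, follow Jedra and Proutiere (2021). The search is not meant to be efficient.

### 3.1 *Snail*, *Alice* and Follow-the-Leader

For $t>k$, a momentum step minimizes $t\|K-M_t\|^2+(t^2/k-t)\|K-K_{t-1}\|^2$. This is *Alice*'s soft constraint, squared and with a growing weight. Moving part of the way toward a target is also the familiar answer to quadratic trading costs (Gârleanu and Pedersen, 2013).

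*Alice*'s hard constraint has to be dropped. Whenever $x_{t-1}$ and $x_t$ lie outside her dead zone, a ball of some radius $r$, it requires
$$\|x_t+B(K_t-K_{t-1})x_{t-1}\|\le\alpha\|x_{t-1}\|,\qquad\alpha<1.$$
On a run with sublinear regret, $Ax_t+Bu_t$ returns infinitely often to a bounded set. Two applications of the conditional Borel–Cantelli lemma then give, almost surely, infinitely many $t$ with $r<\|x_{t-1}\|<r+1$ and $\|x_t\|>2(r+1)$. At those times $\|B(K_t-K_{t-1})\|_2>1$. So under Gaussian noise, this constraint prevents the steps of a no-regret run from tending to zero.

## 4 Analysis

Throughout, write
$$D_t=K_t-K^*,\qquad E_t=M_t-K^*,\qquad L_t=K_t-M_t=D_t-E_t .$$
Let $\mathcal E$ be the event $D_t=O(t^{-2/5})$. A run *settles* if $\sum_{s\ge t}\zeta_s=O(t^{-2/5})$.

### 4.1 The Regret and the Leader

Three published results are used.

**Fact 1** (Abbasi-Yadkori et al., 2011, Theorem 1, row by row). Let $g_t,a_t$ be adapted vectors, with $g_{t+1}\sim\mathcal N(0,W)$ independent of the past. Put $v_t=e+\sum_{s<t}\|a_s\|^2$. Almost surely,
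$$\Big\|\Big(\sum_{s<t}g_{s+1}a_s^{\rm T}\Big)\Big(I+\sum_{s<t}a_sa_s^{\rm T}\Big)^{-1/2}\Big\|^2=O(\log v_t).$$
In particular, $\sum_{s<t}g_{s+1}a_s^{\rm T}=O(\sqrt{v_t\log v_t})$.

**Fact 2** (a special case of Eberlein, 1986, Theorem 1). Let $X_t$ be vector martingale differences with bounded fourth moments, and let $\Omega\succ0$. Suppose that the covariance of $X_{s+1}+\dots+X_{s+N}$, given the past at time $s$, differs from $N\Omega$ by $O(1)$ in $L^1$, uniformly in $s,N$. Then, on an enlarged space, $\sum_{s\le t}X_s$ is almost surely within $O(t^{1/2-a})$ of a Brownian motion with covariance $\Omega$, for some $a>0$.

**Fact 3** (Strassen, 1964). Let $\mathcal B$ be a standard vector Brownian motion. Almost surely, the functions $z\mapsto\mathcal B(Tz)/(T\varphi_T)$ are relatively compact in $C[0,1]$ as $T\to\infty$. Every limit $\chi$ is absolutely continuous, with $\chi(0)=0$ and $\int_0^1\|\chi'\|^2\le1$.

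**Lemma 4.1.** *For every controller and every $A\in\mathcal S$, almost surely, $K_t\to K_\infty\ne K^*$ implies $\liminf\mathrm{Reg}_T/T>0$.*

*Proof:* The average loss of the LQR tends to $\bar f=\operatorname{tr}(PW)$. Suppose $K_t\to K_\infty$ and $\sum_{t\le T}f_t\le(\bar f+o(1))T$ along a sequence of times $T$. Replace $T$ by the time in $[T-\sqrt T,T]$ at which the state is smallest. This keeps the bound and gives $\|x_T\|^2=o(T)$.

Along a subsequence, $T^{-1}\sum_{t<T}x_tx_t^{\rm T}\to X\succeq0$. Average $x_{t+1}x_{t+1}^{\rm T}$ and use Fact 1 for the cross terms. This gives
$$X=(A+BK_\infty)X(A+BK_\infty)^{\rm T}+W.$$
Since $W\succ0$, the gain $K_\infty$ is stabilizing, with stationary covariance $X\succ0$ and average loss at most $\bar f$. That loss equals $\bar f+\operatorname{tr}((K_\infty-K^*)^{\rm T}\Psi(K_\infty-K^*)X)$, so $K_\infty=K^*$. ∎

**Lemma 4.2.** *For every controller and every $A\in\mathcal S$, the following hold almost surely on $\mathcal E$.*

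*(a) $x_t=O(\sqrt{\log t})$, $\;x_t-x_t^*\to0$, and $G_t=t\Sigma+O(t^{2/3})$.*

*(b) If the run settles, $\mathrm{Reg}_T=(1+o(1))\sum_{t<T}\|D_t\|_H^2+O(1)$.*

*(c) $\hat A_t\to A$. For a standard matrix Brownian motion $\mathcal B$ and some $a\in(0,1/6)$,*
$$E_{\lfloor z\rfloor}=\Lambda\mathcal B(z)/z+O(z^{-1/2-a}).\tag{2}$$
*Moreover, $\limsup|E_t|/\varphi_t\le\kappa$ and $\sum_{t<T}\|E_t\|_H^2=(c_*+o(1))\log T$.*

*Proof:* (a) Since $F$ is stable and $D_t\to0$, both $x_t$ and $x_t^*$ are $O(\sqrt{\log t})$. Their difference $y_t=x_t-x_t^*$ obeys $y_{t+1}=Fy_t+BD_tx_t$, so $y_t=O(t^{-2/5}\sqrt{\log t})$.

By Fact 1 and the law of the iterated logarithm for $\sum w_sw_s^{\rm T}$, the matrix $X_t=\sum_{s<t}x_s^*x_s^{*\rm T}$ satisfies $X_t=FX_tF^{\rm T}+tW+O(\sqrt{t\log t})$. Hence $X_t=t\Sigma+O(\sqrt{t\log t})$. Finally, $G_t-X_t=O(t^{3/5}\log t)$.

(b) Completing the square with the Riccati equation in both systems gives
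$$\mathrm{Reg}_T=\sum_{t<T}x_t^{\rm T}D_t^{\rm T}\Psi D_tx_t+2\sum_{t<T}y_{t+1}^{\rm T}Pw_{t+1}+O(\|y_T\|\sqrt{\log T}).$$
The vector $y_{t+1}$ is determined at time $t$, and $\sum_{t<T}\|y_{t+1}\|^2$ is at most a constant times the first sum. By Fact 1, the second sum is $o(\text{first sum})+O(1)$.

The matrix $D_t^{\rm T}\Psi D_t$ and its total variation on $[t,2t]$ are both $O(t^{-4/5})$. By (a) and summation by parts, replacing $x_tx_t^{\rm T}$ by $\Sigma$ changes the first sum by $O(1)$.

(c) We have $\hat A_t-A=(\sum_{s<t}w_{s+1}x_s^{\rm T}-A)G_t^{-1}$. By Fact 1, replacing $x_s$ by $x_s^*$ changes the sum by $O(t^{1/10}\log t)$.

Fact 2 applies to $w_{s+1}x_s^{*\rm T}$ with $\Omega=\Sigma\otimes W$, because stability of $F$ makes the covariance error $O(1+\|x_s^*\|^2)$. Together with (a), it yields
$$\hat A_t-A=W^{1/2}\mathcal B(t)\Sigma^{-1/2}/t+O(t^{-1/2-a}).$$
Smoothness of $K^*(\cdot)$ and $\mathcal B(z)-\mathcal B(\lfloor z\rfloor)=O(\sqrt{\log z})$ give (2). The last two claims follow from Fact 3 and from the ergodic theorem for the stationary process $U(s)=e^{-s/2}\mathcal B(e^s)$. ∎

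The lower bounds use the Bayesian embedding of Sternby (1977) and Kumar (1990). Draw $A=W^{1/2}Z$ with $Z$ standard Gaussian, and let $\mathbb Q$ be the joint law of $A$ and the run. Include $A\in\mathcal S$ in the event $\mathcal E$. By Fubini's theorem, a statement holds $\mathbb Q$-almost surely exactly when it holds almost surely for almost every $A$.

**Lemma 4.3.** *Under $\mathbb Q$ there are $\mathcal F_{t+1}$-measurable matrices $\xi_{t+1}$ that, given $\mathcal F_t$, are centered Gaussian with covariance $C_t$. Almost surely on $\mathcal E$:*

*(a) $M_{t+1}-M_t=\xi_{t+1}+O(t^{-2}\log^2t)$ and $\sum_{s<t}s^2C_s=tC+o(t)$.*

*(b) $\sum_{t<T}t\|M_{t+1}-M_t\|_H^2=(c_*+o(1))\log T$.*

*(c) For any given $\mathcal F_t$-adapted $Y_t$, if $\|Y_t\|^2=O(t^{-1}\log t)$ and $\sum_{t<T}\|Y_t\|^2=O(\log T)$, then*
$$\sum_{t<T}t\langle Y_t,M_{t+1}-M_t\rangle_H=o(\log T).$$

*Proof:* Given $\mathcal F_t$, the law of $A$ is that of $\hat A_t+W^{1/2}ZG_t^{-1/2}$. Put $d_t=(1+x_t^{\rm T}G_t^{-1}x_t)^{1/2}$. The innovation $\nu_{t+1}=(x_{t+1}-Bu_t-\hat A_tx_t)/d_t$ is therefore $\mathcal N(0,W)$ and independent of $\mathcal F_t$. The least-squares recursion reads
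$$\hat A_{t+1}-\hat A_t=\nu_{t+1}x_t^{\rm T}G_t^{-1}/d_t .$$
Define $\xi_{t+1}=J_{\hat A_t}[\hat A_{t+1}-\hat A_t]$.

(a) On $\mathcal E$ the increment of $\hat A_t$ is $O(t^{-1}\log t)$, so Taylor's formula gives the first claim. Up to $o(\|x_t\|^2)$, the operator $t^2C_t$ is the conditional covariance of $J_A[\nu x_t^{\rm T}\Sigma^{-1}]$ for an independent $\nu\sim\mathcal N(0,W)$. This covariance is linear in $x_tx_t^{\rm T}$ and takes the value $C$ at $\Sigma$. Now apply Lemma 4.2(a).

(b) The martingale differences $t^2(\xi_{t+1}\otimes\xi_{t+1}-C_t)$ have conditional variance $O(\log^2t)$ on $\mathcal E$. The martingale strong law gives $\sum_{s<t}s^2\|\xi_{s+1}\|_H^2=(c_*+o(1))t$. Sum by parts.

(c) The remainder in (a) contributes $O(1)$. For each $A\in\mathcal S$, Gaussian tails show that
$$\sum_t t^{-1}\log t\;\|x_t^*\|^2\,\mathbf 1\{\|x_t^*\|^2>\sqrt{\log t}\}$$
has finite mean. Hence $\sum_{t<T}\|Y_t\|^2\|x_t\|^2=O(\log^{3/2}T)$.

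Each entry of $\sum_{t<T}tY_t\otimes\xi_{t+1}$ has the form $\sum a_t^{\rm T}\nu_{t+1}$, with $a_t$ adapted and $\|a_t\|=O(\|Y_t\|\|x_t\|)$. By Fact 1, each entry is $o(\log T)$. The sum of $H$-inner products is a linear combination of these entries, with coefficients that do not depend on $t$. ∎

### 4.2 The Speed Limit

**Theorem 1.** *Under Assumptions 1–3, for every controller and almost every $A$, almost surely*
$$\limsup_{t\to\infty}|K_t-K^*|/\varphi_t\ge\kappa.\tag{3}$$
*Consequently, almost surely,*
$$\limsup_{t\to\infty}\zeta_t/\psi_t<\kappa\quad\Longrightarrow\quad\liminf_{T\to\infty}\mathrm{Reg}_T/T>0.$$

*Proof:* Work under $\mathbb Q$. Inequality (3) is trivial off $\mathcal E$ and when $\kappa=0$, so the asymptotic statements below concern the event $\mathcal E\cap\{\kappa>0\}$.

Fix an integer $q\ge3$, and put $t_j=q^j$ and $\kappa_j=\kappa(\hat A_{t_j},W)$. Choose an $\mathcal F_{t_j}$-measurable $\ell_j$ with $|\ell_j|_*\le1$ that attains the dual formula for $\kappa_j$. Choose its sign so that
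$$\langle\ell_j,M_{t_j}-K_{t_j}\rangle\ge0.\tag{4}$$
If $\kappa_j$ is zero or undefined, use $\kappa_j=1$ and $\ell_j=0$. We have $\kappa_j\to\kappa$.

In the block $t_j\le t<t_{j+1}$, write $\langle\ell_j,\xi_{t+1}\rangle=\sigma_tg_{t+1}$. Here $\sigma_t\ge0$ is $\mathcal F_t$-measurable, and $g_{t+1}$ is an $\mathcal F_{t+1}$-measurable standard normal independent of $\mathcal F_t$. When $\sigma_t=0$, take a normalized coordinate of $\nu_{t+1}$. Lemma 4.3(a) and summation by parts give
$$\sum_{\rm block}\sigma_t^2=(\kappa^2+o(1))(1-1/q)/t_j.\tag{5}$$

We next extract an exactly Gaussian part. Give the block the budget $\tau_j=\kappa_j^2(1-2/q)/t_j$. Let $\tilde\sigma_t^2$ be the smaller of $\sigma_t^2$ and the unspent budget, except that the last step spends all that remains. Put
$$N_j=\sum_{\rm block}\tilde\sigma_tg_{t+1},\qquad N_j'=\sum_{\rm block}(\sigma_t-\tilde\sigma_t)g_{t+1}.$$
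Since $\sum\tilde\sigma_t^2=\tau_j$ on every run, $\mathbb E[e^{\theta N_j}\mid\mathcal F_{t_j}]=e^{\theta^2\tau_j/2}$ for all $\theta$. Thus the $N_j/\sqrt{\tau_j}$ are i.i.d. standard normal. As $\log j\sim\log\log t_j$,
$$\limsup_j N_j/\varphi_{t_j}=\kappa\sqrt{1-2/q}.$$

By (5), eventually $\tilde\sigma_t\le\sigma_t$ throughout the block, and
$$\sum_{\rm block}(\sigma_t-\tilde\sigma_t)^2\le\sum_{\rm block}\sigma_t^2-\tau_j\le\tau_j':=2\kappa_j^2/(qt_j).$$
By the exponential martingale bound, the probability that the left side is at most $\tau_j'$ while $|N_j'|>2\sqrt{\tau_j'\log j}$ is at most $2j^{-2}$. Hence $\limsup|N_j'|/\varphi_{t_j}\le2\kappa/\sqrt q$. Lemma 4.2(c) also gives $\limsup|E_{t_{j+1}}|/\varphi_{t_j}\le\kappa/\sqrt q$.

By (4) and Lemma 4.3(a),
$$|K^*-K_{t_j}|\ge\langle\ell_j,K^*-M_{t_j}\rangle\ge N_j-|N_j'|-|E_{t_{j+1}}|-o(\varphi_{t_j}).$$
So the left side of (3) is at least $\kappa(\sqrt{1-2/q}-3/\sqrt q)$. Let $q\to\infty$.

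Finally, suppose $\limsup\zeta_t/\psi_t<\kappa$. Then $K_t$ has a limit $K_\infty$ with $\limsup|K_t-K_\infty|/\varphi_t<\kappa$. By (3), $K_\infty\ne K^*$, and Lemma 4.1 applies. ∎

### 4.3 *Snail* Approaches the Limit

**Lemma 4.4.** *With either rule and for every $A\in\mathcal S$, almost surely Snail eventually stays in follow mode, $\hat\kappa_t\to\kappa$, $\;E_t=O(\sqrt{\log t/t})$, and $\mathcal E$ occurs.*

*Proof:* Suppose that the gains on $[\tau,t)$ all equal one stabilizing $\Gamma$, or all lie in a small fixed neighborhood of $K^*$. Since $\sum_{s\le t}\|w_s\|^2=O(t)$, a quadratic Lyapunov function gives
$$\rho_t\le c(\rho_\tau+t),\tag{6}$$
where $c$ may depend on $\Gamma$ and the run, but not on $\tau$ or $t$.

So a stabilizing rational gain with a large enough index is never discarded. An endless search would therefore stay at one index. It would then have $\rho_t=O(t)$, which ends the search. Thus every search ends.

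At follow times $\rho_t\le t^3$. For a unit vector $v$, put $\pi=\sum_{s<t-1}(v^{\rm T}(Ax_s+Bu_s))^2$. Fact 1 gives, uniformly in $v$,
$$v^{\rm T}G_tv\ge1+\pi-O\big(\sqrt{(1+\pi)\log t}\big)+\sum_{1\le s<t}(v^{\rm T}w_s)^2\ge(\lambda_{\min}(W)-o(1))\,t .$$
Fact 1 also gives $\|(\hat A_t-A)G_t^{1/2}\|^2=O(\log t)$. So along follow times, $\hat A_t-A=O(\sqrt{\log t/t})$ and $\hat W_t\to W$. Both rules then keep $L_t=O(t^{-2/5})$, whence $D_t=O(t^{-2/5})$ along these times.

By (6), a follow phase that starts at a late enough time $\tau$ has $\rho_t\le c(\tau^2+t)\le t^3$ throughout. It never ends. ∎

**Theorem 2.** *Under Assumptions 1 and 2, for every $\varepsilon>0$ and every $A\in\mathcal S$, Snail with the speed rule almost surely satisfies*
$$\limsup_{t\to\infty}\zeta_t/\psi_t\le\kappa+\varepsilon,\qquad \mathrm{Reg}_T/\log T\to c_*.$$

*Proof:* Put $\mu=\kappa+\varepsilon$ and $b=\kappa+\varepsilon/2$. By Lemma 4.4, $|L_t|\le(b+o(1))\varphi_t$. Away from jumps, the allowed step is $(\mu+o(1))\psi_t$.

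*Step 1: there are finitely many jumps.* Suppose not. Let $T$ run through the jump times, and let $T_0$ be the preceding jump time. By (2) and Fact 3, along a subsequence $T_0/T\to z_0$ and
$$E_{\lfloor zT\rfloor}/\varphi_T\to\bar E(z)=\Lambda\chi(z)/z$$
locally uniformly on $(0,1]$.

Put $h=\chi'-\chi/z$, so that $|\bar E'|\le\kappa\|h\|/z$. We have $\|h\|^2=\|\chi'\|^2-(\|\chi\|^2/z)'$ and $\|\chi(z)\|^2/z\le\int_0^z\|\chi'\|^2$. Hence $\int_0^1\|h\|^2\le1$.

Note that $T\psi_{\lfloor zT\rfloor}/\varphi_T\to\frac12z^{-3/2}$. Since $L_{T_0}=0$ and $|\Delta_T|\ge(b-o(1))\varphi_T$, the step bound and continuity of $\bar E$ force $z_0<1$. By the Arzelà–Ascoli theorem, a further subsequence has
$$D_{\min(\lfloor zT\rfloor,T-1)}/\varphi_T\to\bar D(z)$$
locally uniformly on $(z_0,1]$. The function $r(z)=\sqrt z\,|\bar D(z)-\bar E(z)|$ is locally absolutely continuous. It satisfies $r\le b$ and $r(1)=b$, and $r(z_0+)=0$ if $z_0>0$.

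Let $(z_1,1]$ be the largest interval on which $r>0$. On its compact subintervals, all steps eventually have full length and their directions converge uniformly. Therefore
$$\bar D'=\tfrac\mu2z^{-3/2}\,\frac{\bar E-\bar D}{|\bar E-\bar D|}.$$
The triangle inequality then gives, almost everywhere,
$$zr'\le-\tfrac12(\mu-r)+\kappa\sqrt z\,\|h\|.\tag{7}$$
Divide by $z$, integrate from $z$ to $1$, and use $\mu-r\ge\varepsilon/2$:
$$0\le b-r(z)\le-\tfrac\varepsilon4\log(1/z)+\kappa\sqrt{\log(1/z)}.$$
Hence $z_1>0$, and so $r(z_1+)=0$.

Now multiply (7) by $2(\mu-r)/z$ and complete the square. This gives $-((\mu-r)^2)'\le\kappa^2\|h\|^2$. Integration over $(z_1,1]$ yields $(\kappa+\varepsilon)^2-\varepsilon^2/4\le\kappa^2$, which is false. This proves the bound on $\zeta_t$.

*Step 2: $\sum_{t<T}|L_t|^2=o(\log T)$.* Work after the last jump. We use the following observation, valid for any $N>1$.

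$(*)$ While $M_t$ stays within $\omega$ of a fixed gain $Y$, the distance $|K_t-Y|$ falls by at least $\frac{N-1}{N+1}$ of the allowed step until it is at most $N\omega$. It then stays at most $N\omega$.

Indeed, if the current distance is $y$, then $|\Delta_t|\le y+\omega$, and convexity bounds the next distance by $y-\theta_t(y-\omega)$.

Fix integers $N,q\ge2$ with $\frac{N-1}{N+1}\mu(1-q^{-1/2})>b$. For $T=q^i$, put $\lambda=\sqrt{2\log\log T}$. Let $X_i$ be the supremum norm plus the Hölder-$\frac13$ seminorm of $z\mapsto\Lambda\mathcal B(Tz)/(z\sqrt T)$ on $[1,q^3]$. By Brownian scaling, $(X_i)$ is stationary, and it has all moments.

Suppose $X_i\le\lambda^{1/12}$ and $i$ is large. By (2), $|E_t|\le\omega:=2\lambda^{1/12}T^{-1/2}$ on $[T,q^3T]$. Also $|D_T|\le(b+o(1))\varphi_T$, while the allowed steps on $[T,qT]$ sum to $(\mu+o(1))(1-q^{-1/2})\varphi_T$. So $(*)$ with $Y=K^*$ gives $|D_t|\le N\omega$ on $[qT,q^3T]$.

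Next fix $t\in[q^2T,q^3T]$, and apply $(*)$ on $[t-\lambda^{-1/2}T,t]$ with $Y=M_t$. On this interval:

- the leader stays within $(\lambda^{1/12-1/6}+o(1))T^{-1/2}=o(T^{-1/2})$ of $Y$;
- the initial distance from $Y$ is $O(\lambda^{1/12}T^{-1/2})$;
- the allowed steps sum to order $\lambda^{1/2}T^{-1/2}$.

Hence $|L_t|=o(T^{-1/2})$, uniformly in such $t$.

If instead $X_i>\lambda^{1/12}$, use $|L_t|=O(\varphi_t)$. Combining the two cases,
$$\sum_{q^2T\le t<q^3T}|L_t|^2\le o(1)+O(\lambda^2)\mathbf 1\{X_i>\lambda^{1/12}\}\le o(1)\,(1+X_i^{36}).$$
The ergodic theorem gives $\sum_{i\le I}X_i^{36}=O(I)$, which proves Step 2.

The run settles by Step 1, and $D_t=E_t+L_t$. Lemma 4.2(b,c) and Step 2 give the regret. ∎

**Remark 2.** The random initial period cannot be removed. Suppose $\zeta_t\le\bar\zeta_t$ always holds, with $\bar\zeta_t$ deterministic and summable. Almost sure sublinear regret at $A$ forces $|K_t-K^*(A)|\le\sum_{s\ge t}\bar\zeta_s$ almost surely, by Lemma 4.1. The laws of the history up to time $t$ are equivalent for all $A$. So this cannot hold at two systems with different LQR gains.

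### 4.4 The Exact Trade-off Between Regret and Movement

Theorems 1 and 2 concern the largest steps. To measure the average step at the same scale, put
$$V_T=\sum_{t<T}t^2\|K_{t+1}-K_t\|_H^2,\qquad V=\limsup\frac{V_T}{\log T},\qquad R=\limsup\frac{\mathrm{Reg}_T}{\log T}.$$

**Theorem 3.** *Under Assumptions 1–3, for every controller and almost every $A$, the following hold almost surely.*

*(a) If the run settles, in particular if $\zeta_t=O(\psi_t)$, then $R\ge c_*$.*

*(b) If $R<\infty$ and $V<\infty$, then $R\ge c_*$ and*
$$R^2\le4V(R-c_*).\tag{8}$$

When $c_*>0$ and the regret is logarithmic, (8) forces $V\ge c_*$. Equality requires $R=2c_*$, while the optimal value $R=c_*$ requires $V=\infty$.

*Proof:* Work under $\mathbb Q$, with the norm and inner product of $H$. Sums start at $t=1$.

(a) Assume $R<\infty$. By Lemma 4.1 the limit of $K_t$ is $K^*$, so $\mathcal E$ occurs. By Lemma 4.2, $\mathcal L_T:=\sum_{t<T}\|L_t\|_H^2=O(\log T)$.

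Put $Y_t=t^{-1}\sum_{s\le t}L_s$. By the Cauchy–Schwarz and Hardy inequalities, $Y_t$ satisfies the conditions of Lemma 4.3(c). Summation by parts gives
$$\sum_{t<T}\langle L_t,E_t\rangle_H=(T-1)\langle Y_{T-1},E_T\rangle_H-\sum_{t<T}t\langle Y_t,M_{t+1}-M_t\rangle_H .$$
The first term is $O(\sqrt{\log T\log\log T})$ and the second is $o(\log T)$. Lemma 4.2 now gives
$$\mathrm{Reg}_T=\mathcal L_T+c_*\log T+o(\log T),\tag{9}$$
which proves (a).

(b) Write $\delta_t=K_{t+1}-K_t$ and $m_t=M_{t+1}-M_t$. Since $V<\infty$, summing over dyadic blocks gives
$$\sum_{s\ge t}\zeta_s=O(\sqrt{\log t/t}),\qquad\sum_tt\|\delta_t\|_H^2<\infty.$$
So the run settles, (9) holds, and $L_t$ itself satisfies the conditions of Lemma 4.3(c).

Since $L_{t+1}=L_t+\delta_t-m_t$, telescoping $(t-1)\|L_t\|_H^2$ gives
$$(T-1)\|L_T\|_H^2=\mathcal L_T+2\sum_{t<T}t\langle L_t,\delta_t\rangle_H-2\sum_{t<T}t\langle L_t,m_t\rangle_H+\sum_{t<T}t\|\delta_t-m_t\|_H^2 .$$
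By Lemma 4.3, the last two terms total $(c_*+o(1))\log T$. Using (9) and Cauchy–Schwarz,
$$\mathrm{Reg}_T\le2\sqrt{\mathcal L_TV_T}+T\|L_T\|_H^2+o(\log T).\tag{10}$$

Take times $T$ with $\mathrm{Reg}_T/\log T\to R$, and fix $\gamma>0$. Because $\mathcal L_T=O(\log T)$, some $T'\in[T,T^{1+\gamma}]$ has $T'\|L_{T'}\|_H^2=O(1)$. By (9),
$$\mathrm{Reg}_{T'}\ge(R-o(1))\log T,\qquad \mathcal L_{T'}\le(R-c_*+o(1))\log T'.$$
So (10) at $T'$ gives $R\le2(1+\gamma)\sqrt{(R-c_*)V}$. Let $\gamma\to0$. ∎

**Theorem 4.** *Under Assumptions 1 and 2, for every $k\ge1$ and every $A\in\mathcal S$, Snail with the momentum rule almost surely satisfies*
$$\frac{\mathrm{Reg}_T}{\log T}\to\frac{2k}{2k-1}c_*,\qquad\frac{V_T}{\log T}\to\frac{k^2}{2k-1}c_* .$$
*Thus equality in (8) is attained at every $R\in(c_*,2c_*]$.*

*Proof:* Eventually, $D_t=E_t$ at a jump, and otherwise
$$D_t=(1-k/t)D_{t-1}+(k/t)E_t.\tag{11}$$
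Put $\omega_t=\sqrt{\log t/t}$. Then $E_t=O(\omega_t)$ by Lemma 4.4, and $(1-k/t)\omega_{t-1}\le(1-\frac k{2t})\omega_t$ for large $t$. Induction gives $D_t=O(\omega_t)$. Hence the jumps stop, $\zeta_t=O(\omega_t/t)$, and the run settles.

Solve (11) using (2) and $\prod_{s<i\le t}(1-k/i)=(s/t)^k(1+O(1/s))$. This gives
$$\sqrt z\,D_{\lfloor z\rfloor}=\Lambda Y(\log z)+O(z^{-a}),\qquad Y(s)=k\int_{-\infty}^se^{-(k-1/2)(s-s')}U(s')\,ds'.$$
The pair $(U,Y)$ is stationary and ergodic, and its matrix entries are independent copies of one scalar pair. For that pair, $U$ has covariance $e^{-|s|/2}$, so $\mathbb E\,YU=1$. From $Y'=-(k-\frac12)Y+kU$ and stationarity,
$$\mathbb E\,Y^2=\frac{2k}{2k-1},\qquad\mathbb E\,(U-Y)^2=\frac1{2k-1}.$$
Finally, $t^{3/2}(K_t-K_{t-1})=k\Lambda(U-Y)(\log t)+O(t^{-a})$. The ergodic theorem and Lemma 4.2(b) give both limits. ∎

## 5 Example

The constants have closed forms when $A=aI_n$, $B=I_n$, $W=\sigma^2I_n$ and $|\cdot|$ is the spectral norm. Let $p>0$ solve $p=\eta/\beta+a^2p/(1+p)$, and put $g=a/(1+p)$. Then $P=\frac\beta2pI$, $F=gI$ and $\Sigma=\sigma^2I/(1-g^2)$. Differentiating the Riccati equation gives
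$$J_A[X]=-\frac p{1+p}\Big(X+\frac{g^2}{1-g^2}(X+X^{\rm T})\Big).$$
Splitting $X$ into symmetric and skew parts yields
$$\kappa=\frac p{1+p}\cdot\frac{1+g^2}{\sqrt{1-g^2}},\qquad c_*=\frac{\beta\sigma^2p^2}{4(1+p)}\Big[n(n-1)+n(n+1)\Big(\frac{1+g^2}{1-g^2}\Big)^2\Big].$$
In this family the critical speed depends on neither the dimension nor the noise level.

Take Experiment 1 of Zhao and Sun with its off-diagonal entries removed: $n=3$, $a=1.01$, $\eta=10$ and $\beta=\sigma=1$. Then $\kappa\approx0.926$ and $c_*\approx46.0$. With the speed rule and a small $\varepsilon$, *Snail* eventually moves by less than $0.66\,t^{-3/2}\sqrt{\log\log t}$ per step, and its regret is asymptotic to about $46.0\log T$.

Theorems 1 and 2 leave open whether no regret is possible, for almost every $A$, with $\limsup\zeta_t/\psi_t$ exactly equal to $\kappa$.
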